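# First- and Second-Moment Constrained Gaussian Channels: High-SNR Capacity to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scalar optical intensity channel with unit-variance Gaussian noise, peak constraint $A$, and first and second moments limited to fixed fractions of $A$ and $A^2$. Ma and Wigger found its capacity up to a term that vanishes as $A\to\infty$. We prove that the capacity has an asymptotic expansion to all orders in $1/A$. This holds for every fixed pair of positive fractions, including the pairs at which a constraint becomes active. The coefficients follow from a two-dimensional minimization involving one universal formal power series. That series is defined recursively from a problem on the half-line and is not given in closed form.

## I. Introduction

In an optical link with intensity modulation and direct detection, the input is a light intensity and hence nonnegative. Safety rules and the dynamic range of the source limit its peak and its mean. The power drawn by the driver circuit limits its second moment.

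The capacity of this channel is mostly studied through bounds and asymptotics. Lapidoth, Moser, and Wigger [2] found its behavior at high signal-to-noise ratio (SNR) under peak and first-moment constraints. Ma and Wigger [1] added the second-moment constraint. Both results determine the capacity up to a vanishing term.

More is known under a peak constraint alone. The optimal input is discrete [3] and has on the order of $A^{4/3}$ atoms [4], [5]. A half-line equilibrium and all-order capacity asymptotics for that case are given in [5, Sec. 6]. For symmetric inputs with an additional power constraint, Li [6] found two terms of the number of atoms.

In this work we obtain the capacity to every order in $1/A$ when moment constraints are present. An active constraint deforms the optimal input near the two endpoints, and this deformation must be followed to all orders. The difficulty is that the optimality condition has curvature only $\exp(-\Theta(x^{2/3}))$ at an atom at distance $x$ from an endpoint. Our main step shows that every Taylor coefficient of the deformation nevertheless grows only as $\exp(o(x^{2/3}))$.

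Several ideas come from earlier work. The two-stage heat flow and its half-period phase shift appear in [4]. The spacing law in Proposition 1 is a half-line counterpart of the one proved there, and we use the atom count of [4] as an input. Zero counting for this channel is developed in [7], [8]. A quadratic cost is absorbed by completing the square in [6]. The test function in Lemma 4 resembles one in [9], and (16) is a local form of Clark's representation of a measure [10].

## II. Channel Model

The output is
$$Y=X+Z,\tag{1}$$
where $Z$ is standard Gaussian and independent of $X$. For given $\alpha_1,\alpha_2>0$, the input satisfies
$$X\in[0,A],\qquad \mathsf E[X]\le\alpha_1A,\qquad \mathsf E[X^2]\le\alpha_2A^2.\tag{2}$$
The capacity $\mathsf C(\alpha_1,\alpha_2,A)$ is the supremum of $I(X;Y)$, in nats, under (2). For $\lambda=(\lambda_1,\lambda_2)$ define
$$\zeta_0(\lambda)=\int_0^1e^{-\lambda_1y-\lambda_2y^2}dy,\qquad \Gamma(\lambda)=\log\zeta_0(\lambda)+\lambda_1\alpha_1+\lambda_2\alpha_2.\tag{3}$$
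The Hessian of $\Gamma$ is a positive definite covariance matrix. Since $\zeta_0\ge\delta e^{-\delta(\lambda_1+\lambda_2)}$ for $\lambda\ge0$ and $0<\delta<1$, the function $\Gamma$ is coercive on $[0,\infty)^2$. Let $\lambda^*$ be its minimizer there. The four cases of [1, Thm. 1] amount to
$$\mathsf C=\log\frac{A}{\sqrt{2\pi e}}+\Gamma(\lambda^*)+o(1).\tag{4}$$

## III. The Asymptotic High-SNR Capacity

Equation (28) below defines a formal power series $B(\theta,\beta)=\sum_{m,n\ge0}b_{mn}\theta^m\beta^n$ whose coefficients are absolute constants. Let $B_N$ be its truncation to $m+n\le N$, and put
$$\begin{aligned}\Gamma_N(\lambda,A)={}&\log\Big[\zeta_0(\lambda)+\frac1AB_N\Big(\frac{\lambda_1}A,\frac{\lambda_2}{A^2}\Big)+\frac{e^{-\lambda_1-\lambda_2}}AB_N\Big(-\frac{\lambda_1+2\lambda_2}A,\frac{\lambda_2}{A^2}\Big)\Big]\\&+\lambda_1\alpha_1+\lambda_2(\alpha_2+A^{-2}).\end{aligned}\tag{5}$$

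**Theorem 1.** Let $N\ge1$ and $A\to\infty$.

1. For every compact $\mathcal K\subset(0,\infty)^2$ there is an $L$ such that, uniformly over $(\alpha_1,\alpha_2)\in\mathcal K$,
$$\mathsf C=\log\frac A{\sqrt{2\pi e}}+\min_{\lambda\in[0,L]^2}\Gamma_N(\lambda,A)+O(A^{-N}).\tag{6}$$

2. For all fixed $\alpha_1,\alpha_2>0$ there are numbers $c_0,c_1,\dots$, independent of $N$, such that
$$\mathsf C=\log\frac A{\sqrt{2\pi e}}+\sum_{n=0}^{N-1}\frac{c_n}{A^n}+O(A^{-N}).\tag{7}$$

3. The first coefficients are $c_0=\Gamma(\lambda^*)$, $c_1=\Gamma^{(1)}(\lambda^*)>0$, and
$$c_2=\Gamma^{(2)}(\lambda^*)+\min_d\Big\{d^{\mathsf T}\nabla\Gamma^{(1)}(\lambda^*)+\tfrac12d^{\mathsf T}\nabla^2\Gamma(\lambda^*)d\Big\}.\tag{8}$$
The minimum is over $d\in\mathbb R^2$ with $d_i\ge0$ if $\lambda_i^*=0$, and $d_i=0$ if $\partial_i\Gamma(\lambda^*)>0$. Here
$$\Gamma^{(1)}=b_{00}\frac{1+e^{-\lambda_1-\lambda_2}}{\zeta_0},\qquad \Gamma^{(2)}=\lambda_2+b_{10}\frac{\lambda_1-(\lambda_1+2\lambda_2)e^{-\lambda_1-\lambda_2}}{\zeta_0}-\frac{(\Gamma^{(1)})^2}2.$$

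## IV. Discussion of Asymptotic Results

The error in (4) is exactly of order $1/A$. Its coefficient is $b_{00}$ times the sum of the two endpoint values of the maximum-entropy density on $[0,1]$.

If $\alpha_1\ge1/2$ and $\alpha_2>1/3$, the minimizer in (6) is $\lambda=0$ for large $A$. The expansion then reduces to $\log\big((A+2b_{00})/\sqrt{2\pi e}\big)$. This is the peak-only case treated in [5]. Our contribution concerns all other pairs.

The higher terms also detect constraints that (4) regards as inactive. For $\alpha_1\ge1/2$ and $\alpha_2=1/3$ we have $\lambda^*=0$, $\nabla\Gamma^{(1)}=(0,-b_{00}/3)$, $\partial_1\partial_2\Gamma=1/12$, and $\partial_2^2\Gamma=4/45$. By (8), the second-moment constraint then costs $5b_{00}^2/(8A^2)+O(A^{-3})$ nats.

We do not claim that the series in (7) converges.

## V. Proof of Theorem 1

Subsections A–C study the optimal input near an endpoint without moment constraints. Subsections D and E deform it. Subsections F–H derive matching bounds and optimize the multipliers.

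Let $\phi_t$ be the centered Gaussian density of variance $t$, and $\Phi$ the standard Gaussian distribution function. Write $H_t\eta=\phi_t*\eta$ and $H=H_1$. For a function $G$ of a complex variable, $G^*(z)=\overline{G(\bar z)}$. Positive constants $c,C$ may change from line to line.

Let $\nu_A$ be the optimal law under the constraint $X\in[0,A]$ alone, multiplied by $e^{h(Y)}$. Put $q_A=H\nu_A$ and $V_A=H\log q_A$. We use three known facts.

* **Fact 1** [3]. $V_A\ge0$ on $[0,A]$, with equality on the support of $\nu_A$.
* **Fact 2** [4, Thm. 1]. The optimal law on $[-a,a]$ has $\big(\frac3{4\pi}(\frac{3\pi}2)^{1/3}+o(1)\big)a^{4/3}$ atoms. We need only that $\nu_A$ has $O(A^{4/3})$ atoms.
* **Fact 3** (Sturm; see [11]). Let a solution of the heat equation be nonzero on two smooth curves. Its number of zeros between the curves, counted with multiplicity, is at most its number of sign changes between them at any earlier time.

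### A. The Half-Line Input

**Lemma 1.** There is a measure $\nu=\sum_{j\ge0}w_j\delta_{x_j}$, with $w_j>0$, $0=x_0<x_1<\dots\to\infty$, and bounded mass on unit intervals, such that $q=H\nu$ and $V=H\log q$ satisfy
$$V\ge0\text{ on }[0,\infty),\qquad V(x_j)=0,\qquad V'(0)>0,\qquad \lim_{y\to\infty}q(y)=1.\tag{9}$$

*Proof.* The function $\log q_A(y)+y^2/2$ is convex. Jensen's inequality and Fact 1 give $q_A\le e^{1/2}$ on the support, so the masses of unit intervals are uniformly bounded. Also $H_2\nu_A(0)\ge e^{V_A(0)}\ge1$. Hence a fixed interval has mass at least $c$, and $|\log q_A(y)|\le C(1+y^2)$.

Let $\nu$ be a vague subsequential limit. Then $V_A\to V$ locally uniformly, so $V\ge0$ on $[0,\infty)$, with equality on the support of $\nu$.

We have $\int q_A\log q_A=0$ and, by comparison with the uniform input, $\int q_A\ge A$. Since $q_A$ has Gaussian tails outside $[0,A]$, we obtain $\int_0^A(q_A\log q_A-q_A+1)\le C$. Thus $q-1\in L^2(0,\infty)$, and $q\to1$ because $q'$ is bounded.

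With $x_0=\min\operatorname{supp}\nu$ we have $(\log q)'(y)>x_0-y$. So $V'>0$ on $(-\infty,x_0]$, which forces $x_0=0$. Finally, $V$ is entire and nonconstant, so the support is discrete. ∎

Define
$$\epsilon(x)=\min\Big\{e^{-1},\ \sup_{y\ge x}|H_2\nu(y)-1|\Big\},\qquad \Omega(x)=\sqrt{-\log\epsilon(x)}.\tag{10}$$
By analyticity $\epsilon>0$. The function $\Omega\ge1$ is continuous, nondecreasing, and unbounded.

The next lemma joins two half-line measures.

**Lemma 2.** Let $1\le\sigma^2\le2$, $T\to\infty$, $A\ge8T$, and $e^{-T}\le\delta\to0$. For $i=1,2$ let $\nu_i$ be a positive measure on $[\ell_i,\infty)$, $|\ell_i|\le1$, with mass at most $C$ on unit intervals and an atom of mass at least $c$ at $\ell_i$. Assume that $p_i=H_{\sigma^2}\nu_i\ge c$ on $[\ell_i,3T]$ and that $H_{\sigma^2/2}\nu_i=1+O(\delta)$ on $[T,3T]$.

Then there is a positive measure $\hat\nu$ on $[\ell_1,A-\ell_2]$, of mass $O(A)$, for which $\hat p=H_{\sigma^2}\hat\nu$ and $\hat V=H\log\hat p$ have the following properties.

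1. The measure $|\hat\nu-\nu_1|$ has mass $O(e^{-cT^2})$ on $(-\infty,7T/4]$. Moreover, $\hat p=(1+O(\delta))p_1$ on $(-\infty,2T]$, and $\hat V=H\log p_1+O(\delta)$ on $[0,3T/2]$.
2. The same holds for $\nu_2$ after the reflection $x\mapsto A-x$.
3. $\hat p=1+O(\delta)$ on $[5T/4,A-5T/4]$, and $\hat V=O(\delta)$ on $[3T/2,A-3T/2]$.

*Proof.* Let $\chi(x)=\Phi((2T-x)/\sigma)$, and denote the reflection by $\vee$. Take $\hat\nu$ to be the restriction of $\chi\nu_1+(\chi\nu_2)^\vee+(1-\chi-\chi^\vee)dx$ to $[\ell_1,A-\ell_2]$. It is positive, and the restriction removes mass $O(e^{-cT^2})$. Multiplying Gaussian densities gives
$$H_{\sigma^2}[\chi(\nu_1-dx)](y)=\int_{-\infty}^{2T}\phi_{2\sigma^2}(y-a)\Big[H_{\sigma^2/2}\nu_1\Big(\frac{y+a}2\Big)-1\Big]da.$$
For $y\ge2T$ this is $O(\delta)$, as is seen by splitting at $|y-a|=T$. In the same way, $H_{\sigma^2}[(1-\chi)(\nu_1-dx)]=O(\delta)$ for $y\le2T$. Also $p_1=1+O(\delta)$ on $[5T/4,2T]$, by the semigroup property. Together with their reflections, these estimates prove the claims on $\hat p$ in $[\ell_1,A-\ell_2]$.

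For $y\le\ell_1\le x$, use $\phi_{\sigma^2}(y-x)\le\phi_{\sigma^2}(y-\ell_1)e^{-(x-\ell_1)^2/(2\sigma^2)}$ and compare with the atom at $\ell_1$. The claims on $\hat V$ follow because the logarithms grow at most quadratically. ∎

### B. Local Frequency Estimates

A *window* consists of a center $\bar x$ and a large frequency $\omega$. In a window we write
$$z=\bar x+\omega\xi,\qquad \xi=s+i\tau,$$
and regard functions of $z$ also as functions of $\xi$. Let $W>0$ satisfy $W(s')\le W(s)e^{\Lambda|s-s'|}$. A real distribution $\eta$ is *controlled by $W$* if $\eta=\sum_{l\le l_0}\omega^{-l}\partial^l\eta_l$ with measures $\eta_l$, and for all real $x=\bar x+\omega s$,
$$|\eta_l|([x,x+1])\le W(s),\qquad |H_2\eta(x)|\le e^{-\omega^2}W(s).$$

With $K(z)=\frac i{2\pi z}e^{i\omega z/2-z^2/(2\omega^2)}$, define
$$F_\eta=K*\eta,\qquad \rho_\eta=-(K+K^*)*\eta.\tag{11}$$
The function $\rho_\eta$ is entire. If $\eta$ has discrete support, then $F_\eta$ is meromorphic and $F_\eta+F_\eta^*=-\rho_\eta$. Define also
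$$f_\eta(\xi)=e^{-\omega^2-i\omega^2\xi}H_2\eta(z-2i\omega),\qquad g_\eta(\xi)=e^{\omega^2+i\omega^2\xi}H_2\eta(z)=\overline{f_\eta(s+i(2-\tau))}.\tag{12}$$

**Lemma 3.** Fix $\Lambda$ and $l_0$, and let $\eta$ be controlled by $W$. As $\omega\to\infty$, uniformly in $s$ and locally uniformly in $\tau$,
$$\begin{aligned}
f_\eta(\xi)&=O(W),&&0<\tau<2,\\
e^{\tau\omega^2/2}H_\tau\eta(\bar x+\omega s)&=2\operatorname{Re}[e^{i\omega^2s}f_\eta(\xi)]+o(W),&&0<\tau<2,\\
e^{-i\omega^2\xi}F_\eta(z)&=f_\eta(\xi)+o(W),&&0<\tau<3/2,\\
\rho_\eta(z)&=O(e^{-(3-2|\tau|)\omega^2/4}W),&&|\tau|<3/2.
\end{aligned}\tag{13}$$

*Proof.* Put $\varpi(k)=\min\{1,e^{k^2-\omega^2}\}$. For an entire Fourier multiplier $\mathsf m$ that decays exponentially in horizontal strips, we claim
$$|\mathsf m(D)\eta(x)|\le CW(s)\max_\pm\ \omega\int\Big|\mathsf m\Big(k\pm i\frac{\Lambda+1}\omega\Big)\Big|\varpi(k)\Big(1+\frac{|k|}\omega\Big)^{l_0}dk.\tag{14}$$
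Let $\chi_0(k)=\Phi(\omega k-\omega^2)+\Phi(-\omega k-\omega^2)$. Let $\mathsf m\chi_0$ act on $\eta$, and $\mathsf m(1-\chi_0)e^{k^2}$ on $H_2\eta$. On the two lines in (14), both $\chi_0$ and $(1-\chi_0)e^{k^2-\omega^2}$ are $O(\varpi)$. Moving the Fourier inversion integrals to these lines gives the kernels a factor $e^{-(\Lambda+1)|x|/\omega}$. Integrating against the bounds on $\eta$ and $H_2\eta$ proves (14).

Put $u=\omega(k-\omega)$. The multiplier of $e^{i\omega^2s}f_\eta$ is $e^{-\tau u-u^2/\omega^2}$. Its product with $\varpi$ is at most $\min\{e^{-\tau u},e^{(2-\tau)u}\}$, which proves the first line.

The multipliers of $e^{\tau\omega^2/2}H_\tau\eta$ and $e^{\tau\omega^2}F_\eta$ are
$$e^{-\tau u-\tau u^2/(2\omega^2)}\qquad\text{and}\qquad e^{-\tau u}\Phi(u+\omega^2/2).$$
Like the first multiplier, both tend to $e^{-\tau u}$. Since $k^2-\omega^2=u(1+k/\omega)$, their products with $\varpi$ are $O(e^{-c|u|})$. This holds on $k\ge0$ for the former, which is even in $k$, and on all of $\mathbb R$ for the latter when $\tau<3/2$. Dominated convergence in (14) gives the second and third lines.

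The last line follows from (14) with $\mathsf m=e^{-\tau\omega k}[\Phi(\omega k+\omega^2/2)-\Phi(\omega k-\omega^2/2)]$. ∎

**Lemma 4.** $\Omega(x)=O(x^{1/3})$.

*Proof.* Fix $\Lambda_0$, and suppose that $\Omega(T/2)\ge\omega:=\Lambda_0T^{1/3}$ for arbitrarily large $T$. For centers in $[T,3T]$, the measure $\nu-dx$ is controlled by $Ce^{2\Lambda_0^3|s|}$. By (13), Lemma 2 applies with $\nu_1=\nu_2=\nu$, $\sigma=1$, $A=8T$, and $\delta=e^{-\omega^2/5}$. It gives $\hat V\ge-C\delta$ on $[0,A]$ and $\int\hat V\,d\hat\nu\le CA\delta$. Both $q_A$ and $\hat p$ are bounded, so Fact 1 yields
$$c\|q_A-\hat p\|_2^2\le\int(q_A-\hat p)\log\frac{q_A}{\hat p}=\int(V_A-\hat V)\,d(\nu_A-\hat\nu)\le CA\delta.$$
Hence $|H_2\nu_A-1|\le e^{-\omega^2/11}$ on $[2T,6T]$.

Take a real Schwartz function $\psi_0\ne0$ with spectrum in $[-1/20,1/20]$. Choose $R$ so that $\psi=(R^2-x^2)\psi_0^2$ has positive integral. The identity $e^{ikx}\phi_4=H_2[e^{2k^2+2ikx}\phi_2]$ shows that, for $a\in[3T,5T]$,
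$$\Big|\int\psi(\omega(x-a))\phi_4(x-a)\,(d\nu_A-dx)\Big|\le Ce^{\omega^2/50-\omega^2/11}.$$
The Lebesgue integral is at least $c/\omega$, so $\nu_A$ has an atom within $R/\omega$ of $a$. It therefore has at least $\Lambda_0T^{4/3}/(2R)$ atoms. For large $\Lambda_0$ this contradicts Fact 2. ∎

We will use Cauchy's formula in the following form. Let $G$ be meromorphic on $\mathcal S=\{|\tau|\le5/4\}$ with only real poles. Suppose it grows at most exponentially on $\partial\mathcal S$ and on vertical segments tending to $\pm\infty$. Then
$$G(\xi)=\frac1{2\pi i}\int_{\partial\mathcal S}\frac{G(\xi')e^{-(\xi'-\xi)^2}}{\xi'-\xi}d\xi'-\sum_{\text{poles of }G}\operatorname{Res}\frac{G(\xi')e^{-(\xi'-\xi)^2}}{\xi'-\xi}.\tag{15}$$
If $G=O(W)$ on $\partial\mathcal S$, the integral is holomorphic and $O(W)$ on every smaller strip.

### C. The Half-Line Input Far from the Origin

From now on, windows have $\bar x\to\infty$ and $\omega=\Omega(\bar x)$. By Lemma 4, $\bar x\ge c\omega^3$. Write $F,\rho$ for the functions (11) of $\nu$, and $f,g$ for the functions (12) of $\nu-dx$. Put
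$$r=e^{\omega^2}VFF^*,\qquad \Theta=-F/F^*.$$
Then $\Theta\Theta^*=1$, and $F+F^*=-\rho$ gives
$$F=\frac{\rho\,\Theta}{1-\Theta},\qquad e^{\omega^2}V=\frac r{\rho^2}\,(2-\Theta-\Theta^{-1}).\tag{16}$$

**Proposition 1.**

1. For some $\Lambda$, the measure $\nu-dx$ is controlled by $C(1+e^{-\Lambda s})$. Moreover, $\Omega(x)^3\sim3\pi x/2$, and
$$\Omega(\bar x+\omega s)^2-\omega^2\to\pi s\tag{17}$$
locally uniformly. The left side is $O(1+|s|)$ on all of $\mathbb R$.
2. Every sequence of windows has a subsequence along which, locally uniformly on $|\tau|<5/4$,
$$r\to\tfrac15e^{-\pi\xi},\qquad e^{-i\omega^2\xi}\Theta\to f_\infty.\tag{18}$$
Here $f_\infty$ is holomorphic, has no zeros, and equals $\lim f$ for $\tau>0$. Also $w_j\sim x_{j+1}-x_j\sim2\pi/\Omega(x_j)$.
3. For some $c,c'>0$ we have $V'\ge c'$ on $[0,c]$, and $V''\ge c'\epsilon$ within distance $c/\Omega(x_j)$ of each $x_j$, $j\ge1$. On the rest of $[0,\infty)$ we have $V\ge c'\epsilon$.

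*Proof.* In Steps 1 and 2 we assume that $\eta=\nu-dx$ is controlled by $W=C(1+e^{-\Lambda s})$. Step 3 removes this assumption.

*Step 1: The limit of $r$.* For Lebesgue measure, $F_{dx}$ in the upper half-plane and $\rho_{dx}-1$ are $O(e^{-\omega^4/8})$. So (13) applies to $F$ and $\rho-1$. It also gives $q-1=O(e^{-\omega^2/2}W)$.

For $y<0$ we have $-s\ge c\omega^2$, and hence $|\log q|\le C(1+y^2)\le CW$. Consequently $\log q-(q-1)=O(e^{-\omega^2}W^3)$ on $\mathbb R$. Since $|\phi_1(x+iy)|=e^{y^2/2}\phi_1(x)$,
$$V(z)=H_2\eta(z)+O(e^{-\omega^2+\tau^2\omega^2/2}W^3).\tag{19}$$
For $0<\tau<3/2$ this yields
$$e^{\omega^2+i\omega^2\xi}V=g+o(W^3),\qquad F^*=-1+o(W),\qquad r=-fg+o(W^5).$$
By these estimates and their reflections, both $r$ and $r_1=-e^{\omega^2-i\omega^2\xi}VF^2$ are $O(W^5)$ on $\partial\mathcal S$.

The function $V$ vanishes to second order at each $x_j$, $j\ge1$. So $r$ and $r_1$ have no pole other than $z=0$, which contributes $O(e^{-c\omega^4})$ to (15) for bounded $s$. The growth condition for (15) also holds. Indeed, in a fixed window both functions are $O((1+s^2)\tau^{-2})$, and subharmonicity of $|r|^{1/4}$ and $|r_1|^{1/4}$ removes the factor $\tau^{-2}$ away from the pole.

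Along a subsequence, $r,r_1,f,g$ thus have holomorphic limits, which we mark by the subscript $\infty$. We have $r_\infty\ge0$ on $\tau=0$ and $r_\infty=-|f_\infty|^2$ on $\tau=1$. By reflection, $r_\infty$ is entire and $2i$-periodic. The bound $O(W^5)$ then gives
$$r_\infty=\sum_{n=0}^{n_+}\kappa_ne^{-n\pi\xi}.$$
If $r_\infty\not\equiv0$, its signs on the two lines force the smallest and largest indices present to be odd. In that case $r_{1,\infty}/r_\infty$ continues $f_\infty$ across the real axis, with $f_\infty f_\infty^*=1$, and $-r_\infty/f_\infty$ continues $g_\infty$. Where $r_\infty\ne0$, both are holomorphic and nonzero, and $e^{-i\omega^2\xi}\Theta\to f_\infty$. By (16), the atoms there are the solutions of $\Theta=1$. Their spacings, and their masses as read from the residues of $F$, are $(2\pi+o(1))/\omega$.

*Step 2: Only $n=1$ occurs.* Suppose $\kappa_{n_+}\ne0$. Fix $s_*$ so negative that this term dominates near the line $s=s_*$. The function $\mathsf f(t)=f_\infty(s_*+it)$ also equals $\overline{g_\infty(s_*+i(2-t))}$, so it is smooth and nonzero on $[0,2]$. Its total change of argument equals that of $r_\infty$ from $s_*$ to $s_*+i$, namely $-n_+\pi$.

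Let $x_J$ be the atom nearest to $\bar x+\omega s_*$, and set
$$y(t)=x_J-\frac{\arg\mathsf f(t)-\arg\mathsf f(0)}\omega,\qquad u_t=\begin{cases}H_t\nu-1,&0<t\le1,\\H_{t-1}\log q,&1<t\le2.\end{cases}$$
On the curve $y(t)$ we have $e^{i\omega^2s}\mathsf f(t)\to|\mathsf f(t)|$ uniformly. We claim that, for large $\omega$, $u_t(y(t))>0$ for all $t\in(0,2]$. It suffices to check four kinds of sequences $t=t(\omega)$.

* *$t\omega^2\to t_0<\infty$.* If $t_0=0$, the atom $x_J$ alone makes $H_t\nu(y(t))\to\infty$. Otherwise Poisson summation gives
$$\liminf H_t\nu(y(t))\ge\sum_{n\in\mathbb Z}2\pi\phi_{t_0}(2\pi n)=\sum_{n\in\mathbb Z}e^{-t_0n^2/2}>1.$$

* *$t\to0$ and $t\omega^2\to\infty$.* By the residue theorem,
$$H_t\nu(x)=H_t\rho(x)+2\operatorname{Re}\int_{\operatorname{Im}z=t\omega}\phi_t(x-z)F(z)\,dz.$$
On this line $F=(1+o(1))\Theta$ for $|\operatorname{Re}z-y(t)|\le c\omega$. The rest of the line is negligible, since $F=O(\omega^2)$ there. Hence $e^{t\omega^2/2}u_t(y(t))\to2$.

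* *$t\to t_0\in(0,2)$.* Here $u_t=H_t\eta+O(e^{-\omega^2})$, so (13) gives $e^{t\omega^2/2}u_t(y(t))\to2|\mathsf f(t_0)|$.

* *$t\to2$.* Use $u_t(x)=\mathsf E\,V(x+i\sqrt{2-t}\,Z)$. Imaginary parts larger than $\omega$ in modulus are negligible, because $|V(x+iy)|\le Ce^{y^2/2}$. Insert (16) in the remaining part and use $\mathsf f(2)=-r_\infty(s_*)f_\infty(s_*)$. This gives
$$e^{\omega^2}u_t(y(t))=2r_\infty(s_*)+e^{(2-t)\omega^2/2}\big(2|\mathsf f(2)|+o(1)\big)>0.$$

For large $R$ we also have $u_t(-R)<0$ for all $t$. Fix the window. For small $t$, the set $\{u_t>0\}$ consists locally of one short interval around each atom. So $u_t$ has $2J+1$ sign changes on $[-R,y(t)]$. Passing from $q-1$ to $\log q$ preserves signs. By Fact 3, $u_2=V$ has at most $2J+1$ zeros on $[-R,y(2)]$.

On the other hand, $y(2)=x_J+n_+\pi/\omega$, so the atoms already supply $2J+n_+$ zeros. Hence $n_+=1$. Moreover, $V$ has no further zeros on $[0,x_J]$, and $V''(x_j)>0$ for $1\le j\le J$.

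Thus $r_\infty=\kappa e^{-\pi\xi}$ with $\kappa\ge0$ in all cases. For real bounded $s$, we have $H_2\eta=V+\frac12H[(q-1)^2]+o(e^{-\omega^2})$. By (13) and (16), $e^{\omega^2}H_2\eta=\kappa e^{-\pi s}(3-2\operatorname{Re}\Theta)+o(1)$. Therefore
$$e^{\omega^2}\max_{[x,x+1]}|H_2\eta|\to5\kappa e^{-\pi s},\qquad x=\bar x+\omega s.\tag{20}$$

*Step 3: Every window is controlled.* By Lemma 4 we can choose $\Lambda>3\pi$ with $\Delta(x)=\Omega(x)^3-\Lambda x\to-\infty$. Call $\bar x$ *good* if $\Delta(\bar x)\le\min_{x\le\bar x}\Delta(x)+\omega$. Then $\omega^2-\Omega(x)^2\le1+\Lambda|s|$ for $x\le\bar x$, so Steps 1 and 2 apply. Call $\bar x$ *tight* if $|H_2\eta(\bar x)|=\epsilon(\bar x)$. Along good tight centers, (20) forces $5\kappa=1$, and so
$$\Delta(\bar x+\omega s)-\Delta(\bar x)\le\omega\big((3\pi/2-\Lambda)s+o(1)\big),\qquad0\le s\le1.$$

Given a large $x$, let $x'$ minimize $\Delta$ on $(-\infty,x]$. Then $x'$ is large and good. If $x'<x$, it is also tight, since otherwise $\Omega$ would be constant just to its right. The last inequality then shows that $x-x'<\Omega(x')$ and that $x$ is good. So all large points are good.

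For any large $\bar x$, the supremum in (10) is attained at a tight point $x'\ge\bar x$ with the same $\omega$. Then $x'-\bar x=o(\omega)$, since otherwise (20), centered at $x'$, would produce a larger value in $[\bar x,\infty)$. Hence $5\kappa=1$ always, that is, $\epsilon(x)\sim\max_{[x,x+1]}|H_2\eta|$. Now (20) gives (17).

Summing the increments $\Omega(x+\Omega(x))^3-\Omega(x)^3\sim\frac{3\pi}2\Omega(x)$ completes part 1. Part 2 follows from Step 1. Part 3 follows from (16) and (18) for large $x$, and from Step 2 and (9) on compact sets. ∎

### D. The Linearized Optimality Conditions

Consider real distributions
$$\eta=\sum_j\big(a_j\delta_{x_j}-w_jv_j\delta'_{x_j}\big)+\sum_j\sum_{l\le l_0}e_{jl}\delta_{x_j}^{(l)},\qquad v_0=0,\tag{21}$$
and put $U=H(H\eta/q)$. Given data $e_{jl},d_j,d_j'$, with $d_0'=0$, we seek $a_j,v_j$ such that
$$U(x_j)=d_j\quad(j\ge0),\qquad U'(x_j)+V''(x_j)v_j=d_j'\quad(j\ge1).\tag{22}$$
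We measure the data and the solution by
$$D_j=\max_l|e_{jl}|+\frac{|d_j|+|d_j'|}{\epsilon(x_j)},\qquad M(x)=\Omega(x)\max_{|x_j-x|\le1}(|a_j|+|v_j|)+\frac{|H_2\eta(x)|}{\epsilon(x)},$$
where an empty maximum is zero. Write $x_j=\bar x+\omega s_j$.

**Lemma 5.** Consider a sequence of windows and of solutions of (22) with $M\le Ce^{C|s|}$ and $D_j\le Ce^{-c\omega^2+C|s_j|}$. Suppose that, for some $\gamma,\gamma'\in(0,1)$,
$$\omega|v_j|\le C(e^{\pi\gamma s_j}+e^{\pi\gamma's_j})+o(1)$$
locally uniformly in $s_j$. Then $M(\bar x)\to0$.

*Proof.* We pass to subsequences freely. By Proposition 1, $\eta$ is controlled by $Ce^{C|s|}$. Denote its functions (11) and (12) by $\tilde F,\tilde\rho,\tilde f,\tilde g$. We have
$$U=H_2\eta+H[(q^{-1}-1)H\eta],\qquad (q^{-1}-1)H\eta=O(e^{-\omega^2+C|s|}).\tag{23}$$
For $y\ge0$ the bound follows from (13). For $y<0$ it follows from $|s|\ge c\omega^2$ and $|\phi_1^{(l)}(y-x_j)|\le C(1+|y|)^le^{-x_j^2/3}q(y)$. As in (19), we get $e^{\omega^2+i\omega^2\xi}U=\tilde g+o(e^{C|s|})$ for $0<\tau<2$.

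Define
$$\tilde r=e^{\omega^2}(UFF^*+V\tilde FF^*+VF\tilde F^*),\qquad \tilde r_1=-ie^{\omega^2}V(F\tilde\rho-\rho\tilde F).$$
Both are real on the real axis, since $F\tilde\rho-\rho\tilde F=\tilde FF^*-F\tilde F^*$. For $0<\tau<3/2$, Lemma 3 gives
$$\tilde r=-(f\tilde g+g\tilde f)+o(e^{C|s|}),\qquad \tilde r_1=ig\tilde f+o(e^{C|s|}).$$

We next examine the poles. Suppose the data at $x_j$ vanish, where $j\ge1$. Then $\tilde r_1$ is regular at $x_j$. The function $\tilde r$ has at most a simple pole there, with residue in $z$ equal to
$$e^{\omega^2}\frac{w_j^2}{4\pi^2}\big(U'(x_j)+V''(x_j)v_j\big)=0.$$
In general the principal parts are therefore linear in the data at $x_j$. On the circle of radius $c/(\omega\Omega(x_j))$ around $x_j$ we have $|V|\le C\epsilon(x_j)$ and $|F|\le(\omega\Omega(x_j))^C$. So the coefficients of the principal parts are at most
$$(\omega\Omega(x_j))^Ce^{\omega^2}\epsilon(x_j)D_j\le Ce^{-c\omega^2+C|s_j|}.$$
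At $x_0$ they are at most $e^{C\omega^2}$, while $|s_0|\ge c\omega^2$.

Apply (15), using vertical segments midway between atoms. The residue sum is $o(1)$ when $s$ is bounded and $z$ is at distance at least $1/\omega$ from the atoms. On this set, $\tilde r/r$ and $\tilde r_1/r$ thus converge to functions $\mathsf R$ and $\mathsf S$. These are holomorphic on $|\tau|<5/4$ and are $O(e^{C|s|})$ on $|\tau|\le1$. For $\tau>0$,
$$i\mathsf S=\tilde f_\infty/f_\infty,\qquad \mathsf R=\tilde f_\infty/f_\infty+\tilde g_\infty/g_\infty.$$
By (12), $\mathsf R=-2\operatorname{Im}\mathsf S$ on $\tau=1$. So $\mathsf R$ and $\mathsf S+\xi\mathsf R/2$ are real on both lines $\tau=0$ and $\tau=1$. Reflection and the growth bound give
$$\mathsf S(\xi)=\sum_{|n|\le n_0}(\kappa_n+\kappa_n'\xi)e^{n\pi\xi}.$$

Now use the identity
$$\rho\tilde F=F\tilde\rho-i(\tilde r_1/r)FF^*\tag{24}$$
on the circles $|z-x_j|=1/\omega$ with bounded $s_j$, where $F$ and $F^*$ are bounded. Up to exponentially small terms, the Laurent coefficients of $\tilde F$ of orders $-1$ and $-2$ are $ia_j/2\pi$ and $iw_jv_j/2\pi$. Comparing the latter in (24) gives $\omega v_j=-\mathsf S(s_j)+o(1)$. Hence $|\mathsf S(s)|\le C(e^{\pi\gamma s}+e^{\pi\gamma's})$ on $\mathbb R$.

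Letting $s\to\infty$ excludes the terms with $n\ge1$, and letting $s\to-\infty$ excludes those with $n\le0$. Thus $\mathsf S$, $\mathsf R$, and $\tilde f_\infty$ vanish. By (24), $\omega(|a_j|+|v_j|)\to0$ locally.

Finally, solve the definition of $\tilde r$ for $U$. This gives $U=o(e^{-\omega^2})$ for bounded $s$ and $|\operatorname{Im}z|\le1/\omega$, outside the circles. The maximum principle extends the bound to their interiors. By (13), $H\eta=o(e^{-\omega^2/2})$ locally. So (23) gives $H_2\eta(\bar x)=o(e^{-\omega^2})$. ∎

Call a function of $x$, or a sequence indexed by the atoms, *tame* if it is $O(\epsilon^{-\gamma})$ for every $\gamma>0$.

**Proposition 2.** If $(D_j)$ is tame, then (22) has a unique solution with tame $M$.

*Proof.* Fix $0<\gamma<1/4$. Put $\gamma'=1-\gamma/3$, $\|D\|=\sup_jD_j\epsilon(x_j)^{\gamma/2}$, and $W_\kappa=\epsilon^{-\gamma}+\kappa\epsilon^{-\gamma'}$ for $0\le\kappa\le1$.

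*A priori bounds.* There are $C$ and $R$, independent of $\kappa$, such that
$$\sup M/W_\kappa\le C\Big(\|D\|+\sup_{x\le R}M(x)\Big)\tag{25}$$
whenever the left side is finite. Otherwise we find solutions with left side $1$ and $\|D\|\to0$, and points $\bar x\to\infty$ with $M(\bar x)\ge W_\kappa(\bar x)/2$. After division by $W_\kappa(\bar x)$, part 1 of Proposition 1 supplies the hypotheses of Lemma 5. This is a contradiction.

For $\kappa=0$ the last term can be dropped:
$$\sup M\epsilon^\gamma\le C\|D\|\quad\text{whenever the left side is finite.}\tag{26}$$
Otherwise, by (25), a coefficientwise limit gives a nonzero solution with zero data and $M\le\epsilon^{-\gamma}$. By (13), it has $H\eta=O(\epsilon^{1/2-\gamma})$. Since $\gamma<1/4$, Fubini's theorem applies and yields
$$0=\sum_j\Big[a_jU(x_j)+w_jv_j\big(U'(x_j)+V''(x_j)v_j\big)\Big]=\int\frac{(H\eta)^2}q+\sum_{j\ge1}w_jV''(x_j)v_j^2.$$
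So $H\eta=0$. As $H\eta/\phi_1$ is the two-sided Laplace transform of $e^{-x^2/2}\eta$, this forces $\eta=0$. This proves (26) and uniqueness.

*Existence for finitely many nonzero data.* Move the terms $e_{jl}$ to the right side. Then (22) reads $\mathcal L(a,v)=\mathbf d$, where $\mathbf d$ has Gaussian decay in $x_j$. The matrix $\mathcal L$ is symmetric for the pairing $\sum_j(a_jd_j+w_jv_jd_j')$, and each of its columns has Gaussian decay.

For finitely supported $(a,v)$, consider the functional $\mathcal L(a,v)\mapsto\langle(a,v),\mathbf d\rangle$. By (26) it is well defined and bounded for the norm $\|D\|$. Extend it by the Hahn–Banach theorem to the corresponding weighted space $c_0$. By symmetry, the sequence representing the extension solves (22), and
$$\sum_j(|a_j|+w_j|v_j|)\,\epsilon(x_j)^{1-\gamma/2}<\infty.$$
So the first term of $M$ is $O(\epsilon^{-\gamma'})$, and $M=O(\epsilon^{-2})$.

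Suppose $\sup M/(\epsilon^{-\gamma'}+\kappa\epsilon^{-3})$ were unbounded as $\kappa\downarrow0$. Choose near-maximizers $\bar x$, which tend to infinity, and divide by $M(\bar x)$. Then $\omega v_j\to0$ locally, and Lemma 5 gives a contradiction. Hence $M=O(\epsilon^{-\gamma'})$. Letting $\kappa\downarrow0$ in (25) gives $M=O(\epsilon^{-\gamma})$, so (26) holds. By uniqueness, the solution does not depend on $\gamma$.

*General data.* Truncate the data, apply (26) for every $\gamma$, and take a coefficientwise limit. ∎

Write $G=O^*(\epsilon^b)$ if $G$ and each of its derivatives are $O(\epsilon^{b-\gamma})$ as $x\to\infty$, for every $\gamma>0$. For the solution in Proposition 2 and $0<t\le2$, equations (13), (19), and (23) give
$$H_t\eta,\ H_t\nu-1=O^*(\epsilon^{t/2}),\qquad U,\ V=O^*(\epsilon).\tag{27}$$
The derivative bounds follow by interpolation on unit intervals, because all derivatives of these functions are tame on $[0,\infty)$.

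### E. The Series $B$

Let $\sigma^2=1/(1-2\beta)$. We construct formal power series $\mathbf w_j,\mathbf x_j$ in $(\theta,\beta)$ with constant terms $w_j,x_j$, with $\mathbf x_0=0$, and with tame coefficients. Put
$$\boldsymbol\nu=\sum_j\mathbf w_j\delta_{\sigma^2(\mathbf x_j+\theta)},\qquad\mathbf p=H_{\sigma^2}\boldsymbol\nu,\qquad\mathbf V=H\log\mathbf p.$$
We require $\mathbf V(\mathbf x_j)=0$ for $j\ge0$ and $\mathbf V'(\mathbf x_j)=0$ for $j\ge1$. The subscript $mn$ denotes the coefficient of $\theta^m\beta^n$.

We use induction on $m+n\ge1$. We have $p_{mn}=H\eta_{mn}$, where $\eta_{mn}$ is a coefficient of $e^{(\sigma^2-1)\partial^2/2}\boldsymbol\nu$. It has the form (21), with $a_j,v_j$ the new coefficients of $\mathbf w_j,\mathbf x_j$. The $e_{jl}$ are polynomials in earlier coefficients, so they are tame.

Next, $V_{mn}=H(p_{mn}/q)+HQ_{mn}$, where $Q_{mn}$ is a polynomial, without constant or linear terms, in the ratios $p_{m'n'}/q$ with $1\le m'+n'<m+n$. These ratios grow polynomially at $-\infty$ and are $O^*(\epsilon^{1/2})$ by (27). So $HQ_{mn}=O^*(\epsilon)$.

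Since $V'(x_j)v_j=0$, the required equations at order $(m,n)$ take the form (22). Their right sides consist of derivatives of $HQ_{mn}$ and of earlier $V_{m'n'}$, multiplied by tame coefficients. Thus $(D_j)$ is tame. Proposition 2 determines $a_j,v_j$, and (27) gives $V_{mn}=O^*(\epsilon)$. This closes the induction.

We now define, coefficientwise,
$$B(\theta,\beta)=\int e^{-\theta y-\beta y^2}\big(\mathbf p(y)-\mathbb 1\{y>0\}\big)\,dy.\tag{28}$$
The integrals converge by (27) and Proposition 1. In particular, $b_{00}=\int(q-\mathbb 1\{y>0\})\,dy$.

### F. Lower Bound

Let $\lambda\ge0$ range over a bounded set. Put $\theta=\lambda_1/A$, $\beta=\lambda_2/A^2$, $\theta'=-\theta-2\beta A$, and
$$\Psi_A(\lambda)=\sup_{X\in[0,A]}\big\{h(Y)-\theta\mathsf E[X]-\beta\mathsf E[X^2]\big\}-\log A+\lambda_1\alpha_1+\lambda_2\alpha_2.$$
With $\delta=A^{-N-1/2}$, this subsection and the next prove that, uniformly in $\lambda$,
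$$\Psi_A(\lambda)=\Gamma_N(\lambda,A)+O(\delta).\tag{29}$$

Choose $T$ with $\epsilon(T)=A^{-4(N+1)}$. Then $T\asymp(\log A)^{3/2}$. On $[0,4T]$, tame quantities, including $1/w_j$, are at most $A^{o(1)}$. Truncate $\mathbf w_j,\mathbf x_j$ at total degree $N$ and evaluate at $(\theta,\beta)$ to obtain $\hat w_j,\hat x_j$. Set
$$\nu_1=\sum_{x_j\le4T}\hat w_j\delta_{\sigma^2(\hat x_j+\theta)},\qquad p_1=H_{\sigma^2}\nu_1.$$
Both $\hat w_j/w_j-1$ and $\hat x_j-x_j$ are $O(A^{-1+o(1)})$. So $\nu_1$ is a positive measure on $[\sigma^2\theta,\infty)$.

For $-T\le y\le3T$, each fixed parameter derivative of the $j$th term of $p_1$ is at most $A^{o(1)}w_j\phi_1(y-x_j)$. The omitted atoms contribute $O(e^{-cT^2})$ to each $p_{mn}/q$. Taylor's theorem therefore gives
$$\frac{p_1}q=\sum_{m+n\le N}\theta^m\beta^n\frac{p_{mn}}q+O(\delta)\quad\text{on }[-T,3T].\tag{30}$$
Taking logarithms and convolving, we get
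$$H\log p_1=V^{[N]}+O(\delta)\quad\text{on }[0,2T],\qquad V^{[N]}:=\sum_{m+n\le N}\theta^m\beta^nV_{mn}.\tag{31}$$
For $x_j\le2T$, the equations of Subsection E give
$$V^{[N]}(\hat x_j)=O(\delta)\quad(j\ge0),\qquad (V^{[N]})'(\hat x_j)=O(\delta)\quad(j\ge1).\tag{32}$$

The same Taylor expansion applies to $H_{\sigma^2/2}\nu_1-1$. Its coefficients are combinations of derivatives of $H_{1/2}\nu-1$ and $H_{1/2}\eta_{mn}$, which are $O^*(\epsilon^{1/4})$. Hence $H_{\sigma^2/2}\nu_1=1+O(\delta)$ on $[T,3T]$.

Construct $\nu_2$ in the same way with $\theta'$ in place of $\theta$, and let $\hat\nu,\hat p,\hat V$ be given by Lemma 2. The map $\mathcal T(x)=\sigma^2(x+\theta)$ satisfies $A-\mathcal T(A-x)=\sigma^2(x+\theta')$. So the two ends play symmetric roles, and $\hat\nu$ is supported in $\mathcal T([0,A])$. With $G(y)=e^{-\theta y-\beta y^2}$, completing the square gives
$$G(y)\,\phi_{\sigma^2}(y-\mathcal T(x))=\sigma^{-1}e^{x^2/2-\sigma^2(x+\theta)^2/2}\,\phi_1(y-x).$$
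The prefactor lies between two positive constants for $x\in[0,A]$. Thus $G\hat p=H\mu$ for a positive measure $\mu$ on $[0,A]$. By Lemma 2, (27), (28), and (30), its mass is
$$\|\mu\|=\int G\hat p=A\zeta_0(\lambda)+B_N(\theta,\beta)+e^{-\lambda_1-\lambda_2}B_N(\theta',\beta)+O(A\delta).\tag{33}$$

For the input law $\mu/\|\mu\|$, the output density is $G\hat p/\|\mu\|$. Hence
$$h(Y)-\theta\mathsf E[X]-\beta\mathsf E[X^2]=\log\|\mu\|+\beta-\mathsf E[\hat V(X)].\tag{34}$$
By Lemma 2, (31), and (32), $\hat V=O(\delta)$ outside a set of $\mu$-measure $O(e^{-cT^2})$, on which it is bounded. This proves the lower bound in (29).

### G. Upper Bound

By the nonnegativity of relative entropy, (34) holds with "$\le$" for every input on $[0,A]$. So it suffices to prove $\hat V\ge-C\delta$ on $[0,A]$. By Lemma 2, (31), and symmetry, we need only show that $V^{[N]}\ge-C\delta$ on $[0,3T/2]$.

Since $V_{mn}=O^*(\epsilon)$, the function $V^{[N]}-V$ and its first two derivatives are $O(A^{-1/2}\epsilon)$ on $[0,2T]$. By part 3 of Proposition 1, $V^{[N]}$ is increasing on $[0,c]$, convex on the stated neighborhoods of the atoms $x_j$, $j\ge1$, and positive elsewhere. Each neighborhood contains the corresponding $\hat x_j$. So (32) gives the required bound, and (29) is proved.

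### H. Optimization over the Multipliers

The entropy $h(Y)$ is concave in the input law, and $X=0$ satisfies both moment constraints strictly. Lagrange duality gives
$$\mathsf C=\log\frac A{\sqrt{2\pi e}}+\min_{\lambda\ge0}\Psi_A(\lambda).$$
Choose $L$ so that $\Gamma\ge1$ whenever $\lambda\ge0$, $\max\{\lambda_1,\lambda_2\}=L$, and $(\alpha_1,\alpha_2)\in\mathcal K$. We have $\Gamma(0)=0$, and the convex function $\Psi_A$ tends to $\Gamma$ uniformly on $[0,L]^2$. So for large $A$ its minimum lies in this square. Now (29) proves part 1.

Fix $(\alpha_1,\alpha_2)$ and put $t=1/A$. The function $\Gamma_N$ is analytic in $(\lambda,t)$ near $t=0$. For small $t$ it has a positive definite Hessian in $\lambda$ on the square, and its minimizer $\lambda(t)$ tends to $\lambda^*$.

One of the four subsets $I\subseteq\{1,2\}$ is the set of positive coordinates of $\lambda(t)$ along some sequence $t\downarrow0$. By the implicit function theorem, the equations
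$$\partial_i\Gamma_N=0\quad(i\in I),\qquad \lambda_i=0\quad(i\notin I)$$
define an analytic branch through $\lambda^*$. On this branch, the analytic functions $\lambda_i$ ($i\in I$) and $\partial_i\Gamma_N$ ($i\notin I$) are nonnegative along the sequence. They are therefore nonnegative for all small $t>0$, and the branch is the minimizer.

So the minimum in (6) is given by a convergent power series in $t$ for small $t>0$. This proves (7). The coefficients do not depend on $N$, because asymptotic expansions are unique.

Finally, (5) gives $\Gamma_N=\Gamma+t\Gamma^{(1)}+t^2\Gamma^{(2)}+O(t^3)$. We have $\lambda(t)=\lambda^*+td+O(t^2)$ for some $d$ admissible in (8), and the coordinates with $\partial_i\Gamma(\lambda^*)>0$ vanish identically. Conversely, $\lambda^*+td$ is feasible for every admissible $d$ and small $t$. Substitution gives $c_0$, $c_1$, and $c_2$. Comparing (29) at $\lambda=0$ with the uniform input gives $b_{00}\ge-\int\Phi\log\Phi>0$, so $c_1>0$. ∎

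## References

[1] S. Ma and M. Wigger, "First- and second-moment constrained Gaussian channels," arXiv:2102.02388, 2021.

[2] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[3] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, 1971.

[4] L. Li, "Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow," arXiv:2612.10235, 2026.

[5] "Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel," arXiv:2612.08808, 2026.

[6] L. Li, "Support asymptotics of the capacity-achieving input distribution for the Gaussian channel with peak and average power constraints via heat flow," arXiv:2612.25946, 2026.

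[7] A. Dytso, S. Yagli, H. V. Poor, and S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points," arXiv:1901.03264, 2019.

[8] L. Barletta and A. Dytso, "On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel," arXiv:2609.10039, 2026.

[9] I M. T. H. Firdaus, L. Barletta, and A. Dytso, "An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel," arXiv:2612.01667, 2026.

[10] D. N. Clark, "One dimensional perturbations of restricted shifts," *J. Analyse Math.*, vol. 25, 1972.

[11] S. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, 1988.
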